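\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{array}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\Cdel}{C(d)}
\newcommand{\CN}{C_N(d)}

\begin{document}

\title{Orbit Reduction from One Divergence Inequality\\
for Finite-Blocklength Binary Deletion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
When data are kept in separate strands of \(N\) bits and each bit is lost independently with
probability \(d\), the highest reliable rate per strand is the block capacity \(\CN\) of the binary
deletion channel.
Khodaiemehr and Feng proved that, for \(0\le d<1\), the optimal input \(p^\star\) is unique, has full
support, and is invariant under complementation and reversal, so that one weight per symmetry orbit
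suffices.
We give a short proof in which the three properties are three substitutions into the inequality
\((1-d)^ND(p\Vert p^\star)\le\CN-\I(p)\), where \(\I(p)\) is the mutual information of the input \(p\).
The argument specializes a classical mixing argument and needs no derivatives, no strict concavity,
and no group averaging.
For \(d<1\), it also gives an explicit lower bound on every optimal probability, and the factor
\((1-d)^N\) is best possible.
Separately, we derive the same authors' confidence bounds for rates estimated from \(n\ge2\)
i.i.d.\ samples without quoting a concentration theorem, and we lower the constant in the margin from
\(7/3\) to \(7/4\).
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{DNA} archive consists of many short molecules that are read one by
one~\cite{Heckel2019}.
Symbols can be lost from a molecule, but the reader can still tell one molecule from the next.
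The simplest model of this situation applies the binary deletion channel (BDC) to a strand
\(X\in\{0,1\}^N\): the bits are dropped independently with probability \(d\), and the output \(Y\) lists
the remaining bits in their original order.
With \(\I(p)=\I(X;Y)\) for \(X\sim p\), coding over many strands achieves the \emph{block capacity}
\begin{equation}
\label{eq:CN}
\CN=\max_p\I(p)\quad\text{bits per strand}.
\end{equation}
The capacity of the unsegmented channel is \(\Cdel=\lim_{N\to\infty}\CN/N\)~\cite{Dobrushin1967};
see~\cite{FertonaniDuman2010,Papailiopoulos2026} for bounds on it.

Problem~\eqref{eq:CN} has \(2^N\) variables, which makes the structure of its solution valuable.
The main structural result of Khodaiemehr and Feng~\cite[Thm.~1 and Prop.~1]{KF2026} reduces it to
the orbits of complementation and reversal, shows that for \(d<1\) the maximizer is unique, invariant,
and positive, and supplies an optimality certificate.
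Uniqueness and invariance for \(0<d<1\) had been obtained by Pernice~\cite{Pernice2022}, who observed
that the outputs of length \(N\) give the channel matrix full rank and then used strict concavity.
The same symmetries speed up the Blahut--Arimoto computations
in~\cite{RubinsteinCon2023,PintoRibeiro2026}.
The proof in~\cite{KF2026} treats the claims by separate methods: averaging over the group, strict
concavity of entropy, a directional derivative, a gradient formula, and Burnside's lemma.
Alternatively, uniqueness and positivity can be deduced from the Kuhn--Tucker conditions for
capacity~\cite[Sec.~4.5]{Gallager1968}, once those conditions have been established.

We prove the whole result from one elementary lemma and a direct count of the orbits.
The identity behind the lemma is due to Tops{\o}e~\cite{Topsoe1967}, and mixing an optimal input with
an arbitrary one is the classical route to the minimax form of
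capacity~\cite{Kemperman1974},~\cite[Ch.~5]{PolyanskiyWu2025}.
Our step is to keep the contribution of the event that nothing is deleted throughout that argument.
This produces an inequality between \emph{input} laws, from which uniqueness, invariance, and
positivity can each be read off in a line.

The other theorem proved in~\cite{KF2026}, Theorem~3 there, turns simulated rates into confidence
intervals.
It quotes the empirical Bernstein inequality of Maurer and Pontil~\cite{MaurerPontil2009}, whose
proof in turn quotes a concentration theorem for self-bounding functions~\cite{Maurer2006}.
We replace both by two direct Chernoff bounds.
Table~\ref{tab:contrib} compares the arguments.

\begin{table}[t]
\caption{The proofs of~\cite{KF2026} and their replacements.}
\label{tab:contrib}
\centering
\scriptsize
\setlength{\tabcolsep}{2pt}
\begin{tabular}{@{}>{\raggedright}p{0.25\columnwidth}>{\raggedright}p{0.38\columnwidth}>{\raggedright\arraybackslash}p{0.32\columnwidth}@{}}
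\toprule
Claim & Tool in~\cite{KF2026} & Here \\
\midrule
Uniqueness (\(d<1\)) & Injectivity, strict concavity & \(p\) optimal in~\eqref{eq:key} \\
Invariance (\(d<1\)) & Uniqueness, symmetry & \(p=p^\star\circ g\) in~\eqref{eq:key} \\
Positivity (\(d<1\)) & Directional derivative & \(p\) a point mass in~\eqref{eq:key} \\
Orbit reduction & Concavity, group averaging & Follows from invariance \\
Certificate & Gradient, first-order condition & Lemma~\ref{lem:div} \\
Number of orbits & Burnside's lemma & Pairing of strings \\
Confidence bounds & Maurer--Pontil inequality & Two Chernoff bounds \\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:orbit} contains the complete proof of the main theorem.
Section~\ref{sec:conf}, which is independent of it, treats the confidence bounds.
Section~\ref{sec:disc} describes the scope of the method, and Section~\ref{sec:concl} concludes.

\section{Block Channel, Symmetries, and the Optimal Input}
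\label{sec:orbit}

We first record two properties of the channel, then prove the lemma, and finally deduce the theorem.
Throughout, \(N\ge1\), \(W_x\) is the law of \(Y\) given \(X=x\), and \(q_p=\sum_xp(x)W_x\) is the output
law of the input \(p\).
Relative entropy \(D\) is measured in bits, and terms of zero weight are omitted from sums.
Recall that \(D(p\Vert u)\ge0\), with equality only for \(p=u\).

An output has length \(N\) exactly when no bit is deleted.
Hence
\begin{equation}
\label{eq:intact}
q_p(x)=a\,p(x)\quad\text{for }x\in\{0,1\}^N,\qquad a:=(1-d)^N.
\end{equation}

Let \(G\) consist of the identity, complementation, reversal, and their composition; each of these maps
is its own inverse.
Complementing the input complements the output.
Reversing both the input and the deletion pattern reverses the output and preserves the law of the
pattern.
Thus \((g(X),g(Y))\) is again an input--output pair of the channel, and
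\begin{equation}
\label{eq:sym}
\I(p\circ g)=\I(p)\qquad\text{for all }g\in G.
\end{equation}

\subsection{A divergence inequality}
For input laws \(p\) and \(u\) such that \(u(x)>0\) whenever \(p(x)>0\), put
\[
S(p,u)=\sum_xp(x)\,D(W_x\Vert q_u).
\]
This quantity is finite, because \(q_u\ge u(x)W_x\).
It is linear in \(p\), and \(S(u,u)=\I(u)\).

\begin{lemma}[No-deletion term]
\label{lem:div}
For such \(p\) and \(u\), and \(0\le d\le1\),
\[
S(p,u)\ \ge\ \I(p)+a\,D(p\Vert u).
\]
\end{lemma}

\begin{IEEEproof}
Subtracting \(\I(p)=S(p,p)\) cancels the terms \(\log_2W_x(y)\) and leaves
\begin{equation}
\label{eq:topsoe}
S(p,u)-\I(p)=\sum_yq_p(y)\log_2\frac{q_p(y)}{q_u(y)}.
\end{equation}
By~\eqref{eq:intact}, the outputs of length \(N\) contribute \(aD(p\Vert u)\).
The shorter outputs have total mass \(1-a\) under both \(q_p\) and \(q_u\), so their contribution is
nonnegative by the inequality \(\alpha\ln(\alpha/\beta)\ge\alpha-\beta\).
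\end{IEEEproof}

\subsection{Symmetry reduction}
Given a partition \(\{\mathcal R_\ell\}\) of \(\{0,1\}^N\) and a probability vector \(w\), let \(p_w\) be the
input that equals \(w_\ell/|\mathcal R_\ell|\) on \(\mathcal R_\ell\).
The \emph{orbits} \(\{g(x):g\in G\}\) form one such partition.
The next statement contains Theorem~1 and Proposition~1 of~\cite{KF2026}; the quantitative
bounds~\eqref{eq:key} and~\eqref{eq:mass} are additions.

\begin{theorem}[Optimal input, orbit reduction, and certificate]
\label{thm:main}
Let \(N\ge1\) and \(0\le d\le1\).

(a)~If \(d<1\), then~\eqref{eq:CN} has a unique maximizer \(p^\star\), which is \(G\)-invariant.
For every input \(p\) and every \(x\in\{0,1\}^N\),
\begin{gather}
a\,D(p\Vert p^\star)\le\CN-\I(p),\label{eq:key}\\
p^\star(x)\ge2^{-\CN/a}>0.\label{eq:mass}
\end{gather}

(b)~For the partition into orbits, \(\CN=\max_w\I(p_w)\), and \(\I(p_w)\) is concave in \(w\).
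The number of orbits is
\begin{align*}
K_N&=\tfrac12\bigl(2^{N-1}+2^{\lfloor N/2\rfloor}\bigr)\\
&=\tfrac14\bigl(2^N+2^{\lceil N/2\rceil}+\mathbf 1_{N\,\mathrm{even}}\,2^{N/2}\bigr).
\end{align*}

(c)~For any partition and any \(w\) with positive entries, let \(s_\ell(w)\) be the average of
\(D(W_x\Vert q_{p_w})\) over \(x\in\mathcal R_\ell\).
Then
\[
\I(p_w)=\sum_\ell w_\ell s_\ell(w)\le\max_v\I(p_v)\le\max_\ell s_\ell(w).
\]
\end{theorem}

\begin{IEEEproof}
For inputs \(p,p'\) and \(0<\theta<1\), let \(u=(1-\theta)p'+\theta p\).
Linearity of \(S\) and Lemma~\ref{lem:div} give
\begin{equation}
\label{eq:mix}
\begin{aligned}
\I(u)&=(1-\theta)S(p',u)+\theta S(p,u)\\
&\ge(1-\theta)\I(p')+\theta\,\I(p)+\theta a\,D(p\Vert u).
\end{aligned}
\end{equation}

(a)~Let \(p^\star\) be any maximizer; one exists by continuity and compactness.
Take \(p'=p^\star\) in~\eqref{eq:mix}, bound \(\I(u)\) by \(\CN\), and divide by \(\theta\).
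This gives \(aD(p\Vert u)\le\CN-\I(p)\).
As \(\theta\downarrow0\), the finite sum \(D(p\Vert u)\) tends to \(D(p\Vert p^\star)\in[0,\infty]\), and
\eqref{eq:key} follows.
Since \(a>0\), it remains only to choose \(p\).
\begin{itemize}
\item If \(p\) is a maximizer, then \(D(p\Vert p^\star)=0\), so \(p=p^\star\).
\item By~\eqref{eq:sym}, this applies to \(p=p^\star\circ g\), so \(p^\star\) is invariant.
\item If \(p\) is the point mass at \(x\), then \(\I(p)=0\) and \(D(p\Vert p^\star)=-\log_2p^\star(x)\), which
gives~\eqref{eq:mass}.
\end{itemize}

(b)~For \(d<1\), the invariant law \(p^\star\) is of the form \(p_w\); for \(d=1\), every input has rate zero.
Concavity is~\eqref{eq:mix} without its last term, as \(p_w\) is linear in \(w\).
To count orbits, map \(x\) to \((x_1\oplus x_2,\ldots,x_{N-1}\oplus x_N)\).
This identifies the complementary pairs with the strings of length \(N-1\) and commutes with reversal.
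Among these \(2^{N-1}\) strings, reversal fixes the \(2^{\lfloor N/2\rfloor}\) palindromes and pairs off
the rest, which gives \(K_N\).

(c)~By definition, \(S(p_v,p_w)=\sum_\ell v_\ell s_\ell(w)\).
This equals \(\I(p_w)\) for \(v=w\).
For every \(v\), it is at least \(\I(p_v)\) by Lemma~\ref{lem:div} and at most \(\max_\ell s_\ell(w)\).
\end{IEEEproof}

\begin{remark}
\label{rem:sharp}
For every \(N\ge1\) and \(d<1\), the factor \(a\) in~\eqref{eq:key} cannot be increased.
By~\eqref{eq:mass}, \(p^{(\eta)}(x)=p^\star(x)+\eta(-1)^{x_1+\cdots+x_N}\) is an input law for small
\(|\eta|\).
The perturbation vanishes when summed over any one coordinate, so it does not affect the outputs
shorter than \(N\).
Hence~\eqref{eq:topsoe} gives \(\I(p^{(\eta)})+aD(p^{(\eta)}\Vert p^\star)=S(p^{(\eta)},p^\star)\).
The right side is affine in \(\eta\), and by~\eqref{eq:key} it attains its maximum \(\CN\) at the interior
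point \(\eta=0\).
It is therefore constant, and every \(p^{(\eta)}\) satisfies~\eqref{eq:key} with equality.
\end{remark}

\section{From Simulated Rates to Capacity Bounds}
\label{sec:conf}

This section proves~\cite[Thm.~3]{KF2026} with a smaller margin.
The main task is to bound a standard deviation by its sample version.
We do so with Hoeffding's average over pairings~\cite{Hoeffding1963}, which Peel, Anthoine, and
Ralaivola~\cite{Peel2010} and Nguyen~\cite{Nguyen2019} used for the same purpose.
They follow it with Bernstein's inequality and obtain a weaker constant than~\cite{MaurerPontil2009}.
We instead use the nonnegativity of the summands to get a square-root tail bound, of the kind that
Okamoto~\cite{Okamoto1959} gave for the binomial law.
Inequality~\eqref{eq:bern} below is Bernstein's, with its standard proof, and the union bound that
combines the two is as in~\cite{MaurerPontil2009}.

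\begin{lemma}[Empirical Bernstein bound]
\label{lem:eb}
Let \(n\ge2\) and \(L>0\), and let \(U_1,\ldots,U_n\) be i.i.d.\ in \([0,1]\), with mean \(\mu\), sample mean
\(\bar U\), and unbiased sample variance \(V\).
With probability at least \(1-2e^{-L}\),
\begin{equation}
\label{eq:eb}
\mu-\bar U\le\sqrt{\frac{2VL}{n}}+\frac{7L}{4(n-1)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let \(\sigma^2\) be the variance of \(U_1\); we may assume \(\sigma>0\).
We show that each of
\begin{align}
\sigma&\le\sqrt V+\sqrt{L/(n-1)},\label{eq:sd}\\
\mu-\bar U&\le\sigma\sqrt{2L/n}+L/(3n)\label{eq:bern}
\end{align}
fails with probability at most \(e^{-L}\).
Together they imply~\eqref{eq:eb}, because \(\sqrt2+\frac13<\frac74\).

For~\eqref{eq:sd}, let \(k=\lfloor n/2\rfloor\), and for each permutation \(\pi\) of \(\{1,\ldots,n\}\) put
\(T_\pi=\sum_{i=1}^k(U_{\pi(2i-1)}-U_{\pi(2i)})^2\).
The \(k\) summands are independent, lie in \([0,1]\), and have mean \(2\sigma^2\).
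Since \(2V\) is the average of \((U_i-U_j)^2\) over all pairs \(i\ne j\), the average of \(T_\pi\) over
\(\pi\) is \(2kV\).
For \(\lambda>0\) and \(h\in[0,1]\),
\[
e^{-\lambda h}\le\frac1{1+\lambda h}\le1-\frac{\lambda h}{1+\lambda}.
\]
Jensen's inequality and independence therefore give
\[
\E e^{-2k\lambda V}\le\E e^{-\lambda T_{\mathrm{id}}}
\le\exp\Bigl(-\frac{2k\lambda\sigma^2}{1+\lambda}\Bigr).
\]
Let \(v=\sigma-\sqrt{L/(n-1)}\).
If \(v\le0\), then~\eqref{eq:sd} always holds.
Otherwise, Markov's inequality with \(\lambda=\sigma/v-1\) yields
\begin{align*}
\Pr\{V<v^2\}&\le\exp\Bigl(2k\lambda v^2-\frac{2k\lambda\sigma^2}{1+\lambda}\Bigr)\\
&=e^{-2k(\sigma-v)^2}\le e^{-L},
\end{align*}
where the last step uses \(2k\ge n-1\).

For~\eqref{eq:bern}, put \(s=\sigma\sqrt{n/(2L)}\) and now define \(\lambda\) by \(1/\lambda=s+\frac13\).
For \(j\ge2\) we have \(\E|\mu-U_1|^j\le\sigma^2\) and \(j!\ge2\cdot3^{j-2}\), so the exponential series
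gives
\[
\E e^{\lambda(\mu-U_1)}\le1+\frac{\lambda^2\sigma^2}{2(1-\lambda/3)}\le e^{\lambda\sigma^2/(2s)}.
\]
By independence and Markov's inequality, \(\mu-\bar U\le\sigma^2/(2s)+L/(n\lambda)\) except with
probability at most \(e^{-L}\).
This is~\eqref{eq:bern}.
\end{IEEEproof}

Now fix an input \(p\) and a level \(\tau>0\) before sampling, and define
\begin{align*}
Z&=-\log_2\Pr(X\mid Y),\\
\Gamma&=-\log_2p(X)+\log_2\tbinom N{|Y|},\qquad t(\tau)=\E(\Gamma-\tau)^+.
\end{align*}
Let \(\bar Z_\tau\) and \(V_\tau\) be the sample mean and the unbiased sample variance of \(n\) i.i.d.\
copies of \(\min\{Z,\tau\}\), and set
\[
\widehat\I=\HH(X)-\bar Z_\tau,\qquad
\varepsilon(\delta)=\sqrt{\frac{2V_\tau\ln\frac2\delta}{n}}+\frac{7\tau\ln\frac2\delta}{4(n-1)}.
\]
The margin in~\cite{KF2026} has \(7/3\) in place of \(7/4\), so the next result implies the one given there.

\begin{theorem}[Confidence bounds]
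\label{thm:conf}
Let \(0\le d\le1\), \(n\ge2\), and \(0<\delta<1\).
Each of the following holds with probability at least \(1-\delta\):
\begin{gather}
\widehat\I-\varepsilon(\delta/2)-t(\tau)\le\I(p)\le\widehat\I+\varepsilon(\delta/2),\label{eq:ci}\\
N\Cdel\ge\widehat\I-\varepsilon(\delta)-t(\tau)-\HH\bigl(\mathrm{Bin}(N,1-d)\bigr).\label{eq:cap}
\end{gather}
\end{theorem}

\begin{IEEEproof}
We use the truncation of~\cite{KF2026}.
Given \(|Y|=m\), the set of surviving positions is uniform over \(\binom Nm\) choices and independent of
\(X\).
If \(p(x)W_x(y)>0\) and \(|y|=m\), at least one choice turns \(x\) into \(y\), and so
\[
\Pr(x\mid y)\ge\Pr\bigl(x,y\bigm||Y|=m\bigr)\ge p(x)\big/\tbinom Nm.
\]
Thus \(0\le Z\le\Gamma\), whence \(0\le\E Z-\E\min\{Z,\tau\}\le t(\tau)\).
Since \(\I(p)=\HH(X)-\E Z\), we obtain~\eqref{eq:ci} by applying Lemma~\ref{lem:eb} with
\(L=\ln(4/\delta)\) to \(U=\min\{Z,\tau\}/\tau\) and to \(1-U\).
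Applying it to \(U\) alone with \(L=\ln(2/\delta)\) gives
\(\I(p)\ge\widehat\I-\varepsilon(\delta)-t(\tau)\) with probability at least \(1-\delta\).

The passage to \(\Cdel\) is that of Fertonani and Duman~\cite{FertonaniDuman2010}.
Send \(k\) independent strands with law \(p\).
Their outputs are determined by their concatenation and their \(k\) lengths, so
\[
k\,\I(p)\le C_{kN}(d)+k\,\HH\bigl(\mathrm{Bin}(N,1-d)\bigr).
\]
Dividing by \(k\) and letting \(k\to\infty\) completes the proof of~\eqref{eq:cap}.
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}

The proof of Theorem~\ref{thm:main}(a) uses the channel only through~\eqref{eq:intact}
and~\eqref{eq:sym}.
It therefore holds unchanged for deletions over any finite alphabet, with permutations of the alphabet
in place of complementation.
It does not cover insertions or substitutions, for which~\eqref{eq:intact} generally fails.
The condition \(d<1\) is necessary, since every input is optimal at \(d=1\).

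For \(d<1\), inequality~\eqref{eq:key} also adds to the meaning of the certificate.
With singleton classes in part~(c), an input \(p\) of full support whose certificate has gap \(\gamma\)
satisfies \(D(p\Vert p^\star)\le\gamma/a\).
For fixed \(d>0\), however, \(a\) is exponentially small in \(N\), so this estimate and~\eqref{eq:mass} are
weak for long strands.
The numerical results of~\cite{KF2026} are not re-examined here.

\section{Conclusion}
\label{sec:concl}

A strand crosses the deletion channel intact with probability \((1-d)^N\).
For \(d<1\), carrying this one term through a mixing argument bounds the divergence of any input from
the optimal one by its loss in rate.
Uniqueness, invariance, and full support are special cases of that bound, and the orbit reduction
follows from invariance.
The confidence bounds for i.i.d.\ simulation likewise need only elementary exponential estimates,
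which give the constant \(7/4\).

\end{document}
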